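# From the species problem to counting lattice points: a threshold near $2^d$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent uniform observations are needed to estimate the number of integer points in an unknown bounded convex subset of $\mathbb R^d$. The worst-case answer is $2^{(1+o(1))d}$, however large the set may be. With $n\ge 32d\,2^d$ observations, the lattice form of Lo's deletion estimator has relative error $O(2^{-d/6})$, with probability tending to one as $d\to\infty$. With $n\le 2^{d-2\sqrt d}$ observations, no estimator can guarantee any bounded factor with high probability. The order of the term $\sqrt d$ is correct: for an absolute $\gamma>0$ and large $d$, an extended deletion estimator achieves a bounded factor, doubly exponential in $d$, from $2^{d-\gamma\sqrt d}$ observations.

**1. Introduction.** The formula of Turing and Good [Good (1953)] estimates the probability of the unseen species by the proportion of singletons in the sample. Lo (1992) derived it by deleting one observation at a time and asking whether the others cover it. Following a suggestion of Diaconis, he used the same construction to estimate the volume of a convex set, with the vertices of the sample hull in the role of singletons.

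The two examples meet in a counting problem. Call a finite nonempty set $A\subset\mathbb Z^d$ *lattice-convex* if $A=\operatorname{conv}(A)\cap\mathbb Z^d$. We observe independent $X_1,\dots,X_n$, uniform on an unknown lattice-convex $A$, and wish to estimate $N=|A|$. Every subset of $\{0,1\}^d$ is lattice-convex, so the problem includes equally likely species. The integer points of a greatly dilated body give the volume problem. The $I\times J$ tables with given margins, whose enumeration arose in Diaconis and Efron (1985), form a lattice-convex set with $d=(I-1)(J-1)$.

Let $V_n$ be the convex hull of the sample, and let $V_{n-1,j}$ be the hull with $X_j$ deleted. Lo's construction gives

$$R_n=\sum_{j=1}^n I(X_j\in V_{n-1,j}),\qquad \hat N=\frac{n\,|V_n\cap\mathbb Z^d|}{R_n},\tag{1.1}$$

with $\hat N=\infty$ if $R_n=0$.

For volumes, the minimax rate in fixed dimension is known [Gayraud (1997), Baldin and Reiß (2016)], and polynomially many observations do not suffice in high dimension [Eldan (2011)]. Chatterjee, Diaconis and Holmes (2025) studied how structure helps in estimating the size of a set. They bounded the mean square error of Lo's coverage estimator by $O(d/n)$.

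On the lattice, Brazitikos and Pafis (2026) found coverage thresholds for particular sets. The preprint arXiv:2612.09896 bounds the expected uncovered mass of a discrete log-concave law by $O_d(n^{-2/(d+1)})$. This already implies that some sample size depending only on $d$ suffices for counting. Covering most of $A$ is expensive, however: the hull of exponentially many points of a ball has vanishing relative volume [Bárány and Füredi (1988)]. In the other direction, the birthday problem on $\{0,1\}^d$ gives a lower bound of order $2^{d/2}$.

Our objective is to find the true dependence on $d$. Consider estimators that succeed with probability at least $3/4$ for every lattice-convex $A\subset\mathbb Z^d$. Let $n_\varepsilon(d)$ be the least sample size that permits relative error $\varepsilon$. Let $n_\infty(d)$ be the least that permits an error factor bounded by some function of $d$. We prove that, for fixed $0<\varepsilon<1$ and large $d$,

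$$2^{d-2\sqrt d}<n_\varepsilon(d)\le 32d\,2^d,\qquad n_\infty(d)=2^{d-\Theta(\sqrt d)}.\tag{1.2}$$

The upper bound on $n_\varepsilon(d)$ is attained by (1.1). All results concern sample size, not computing time.

Section 2 gives a coverage inequality that remains useful when the hull covers very little. Section 3 proves the bounds on $n_\varepsilon(d)$ and the lower bound on $n_\infty(d)$. Section 4 proves the upper bound on $n_\infty(d)$, using the weak polynomial Freiman–Ruzsa theorem.

**2. A general coverage inequality.** In this section the observations have an arbitrary law $P$ on $\mathbb R^d$, and $C_n=P(V_n)$ is the coverage.

**Proposition 2.1.** *For every $P$, $n\ge1$ and $t>0$,*

$$\Pr\{|\sqrt{R_n}-\sqrt{nC_n}|>t\}\le 2e\sqrt n\,e^{-t^2/2}.\tag{2.1}$$

Campi and Garatti (2023) obtained two-sided dimension-free bounds for laws without atoms. We need to allow atoms. The proof conditions on the hull of a Poisson sample, as in Baldin and Reiß (2016), and uses size biasing, as in Ghosh and Goldstein (2011).

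*Proof.* Suppose first that $P$ has finite support, and let the sample size be Poisson with mean $n$. Given the hull $V$, the counts $Z_x$ at the sites $x\in V$ are independent Poisson variables with parameters $\lambda_x=nP\{x\}$, conditioned to be positive at the vertices. The deletion count is $R=\sum_xW_x$, where $W_x=Z_xI(Z_x\ge2)$ at a vertex and $W_x=Z_x$ elsewhere.

In both cases

$$E(W_xe^{\theta W_x})=\lambda_xEe^{\theta(Z_x+1)},\qquad Z_x+1\le W_x+2.$$

The derivative of $\log Ee^{\theta W_x}$ is therefore at most $\lambda_xe^{2\theta}$ for $\theta\ge0$, and at least $\lambda_xe^{2\theta}$ for $\theta\le0$. With $\Lambda=nP(V)$, integration gives

$$E(e^{\theta R}\mid V)\le\exp\{\Lambda(e^{2\theta}-1)/2\}\qquad(\theta\in\mathbb R).$$

Take $e^{2\theta}=a/\Lambda$. The conditional tail beyond $a>0$, on either side of $\Lambda$, is then at most

$$\exp\{-(a\log(a/\Lambda)-a+\Lambda)/2\}\le\exp\{-(\sqrt a-\sqrt\Lambda)^2/2\}.$$

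Thus $\Pr\{|\sqrt R-\sqrt\Lambda|>t\}\le2e^{-t^2/2}$. The Poisson sample has size $n$ with probability at least $1/(e\sqrt n)$, and (2.1) follows.

For general $P$, sample from the empirical law of $k$ independent observations and let $k\to\infty$. The selected indices are distinct with probability tending to one, and the empirical mass of $V_n$ differs from $P(V_n)$ by $o_p(1)$. The inequality passes to the limit. □

**Remark 1.** In the counting problem $C_n=|V_n\cap\mathbb Z^d|/N$. With $t^2=2\log(2e\sqrt n/\alpha)$, the two numbers $n|V_n\cap\mathbb Z^d|/(\sqrt{R_n}\pm t)_+^2$ therefore delimit a confidence interval for $N$ of level $1-\alpha$, for all $n$ and $d$.

**3. The lattice point problem.**

**3.1.** *The deletion estimator.*

**Theorem 3.1.** *Let $A\subset\mathbb Z^d$ be lattice-convex and let $n\ge32d\,2^d$. With probability at least $1-3e^{-d}$,*

$$\left|\sqrt{N/\hat N}-1\right|\le4\cdot2^{d/3}\sqrt{\frac{\log n}{n}}\le2\cdot2^{-d/6}.\tag{3.1.1}$$

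Two points congruent modulo 2 have an integer midpoint. This familiar fact underlies the lattice Helly theorem of Doignon (1973). We need to know that the midpoints are well spread. For finite $E\subset\mathbb Z^d$ and $c\in\mathbb Z^d$, put

$$r_E(c)=|E\cap(2c-E)|.$$

This counts the ordered pairs in $E$ with midpoint $c$. If $E\subset A$, then $r_E$ vanishes outside $A$.

**Lemma 1.** *If $B\subset\mathbb Z^d$ and $\sum_{c\in\mathbb Z^d\setminus B}r_E(c)\le|E|^2/2^{d+2}$, then $|B|\ge\frac12\,2^{-2d/3}|E|$.*

*Proof.* Let $m_u$ be the number of points of $E$ in the class $u$ modulo 2. Let $b_u$ count the ordered pairs of these points whose midpoint is outside $B$. Since $\sum m_u^2\ge|E|^2/2^d$, we have $\sum(m_u^2-3b_u)_+\ge|E|^2/2^{d+2}$.

By Jensen's inequality, the number of ordered triples from a common class with all three midpoints in $B$ is at least

$$\sum_um_u(m_u^2-3b_u)_+\ge\sum_u(m_u^2-3b_u)_+^{3/2}\ge\frac{|E|^3}{8\cdot4^d}.$$

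A triple is determined by its three midpoints, so this number is at most $|B|^3$. □

*Proof of Theorem 3.1.* Let $B=\{c:r_A(c)\ge N/2^{d+2}\}$. Lemma 1 gives $|B|\ge\frac12\,2^{-2d/3}N$.

Fix $c\in B$. We use the sign argument of Wendel (1962). Given that $s$ observations fall in $A\cap(2c-A)$, they can be written as $c\pm v_i$ with independent fair signs. If $c\notin V_n$, some linear functional is positive on all the signed vectors. Since $s$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom si$ regions, at most that many choices of signs allow this. Hence

$$\Pr\{c\notin V_n\}\le\Pr\Big\{\operatorname{Bin}\Big(n,\frac{r_A(c)}{2N}\Big)\le d\Big\}\le2^d\exp\Big(-\frac{nr_A(c)}{4N}\Big)\le e^{-d}.$$

By Markov's inequality, with probability at least $1-2e^{-d}$ the hull contains half of $B$, so that $C_n\ge\frac14\,2^{-2d/3}$.

Apply (2.1) with $t=2\sqrt{\log n}$. Its exceptional probability is $2en^{-3/2}\le e^{-d}$. Since $N/\hat N=R_n/(nC_n)$, the first inequality of (3.1.1) follows. The second holds because $(\log n)/n$ decreases and $\log(32d\,2^d)\le5d$. □

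**3.2.** *Smaller samples.*

**Theorem 3.2.** *Let $d\ge4$, $n\le2^{d-2\sqrt d}$ and $p=\lfloor\sqrt d\rfloor+1$. For every estimator $N^*$, possibly randomized, and every finite $L\ge1$,*

$$\inf_A\Pr\{N/L\le N^*\le LN\}\le1/p!,$$

*where the infimum is over lattice-convex $A\subset\mathbb Z^d$.*

We place an independently tilted slab over each vertex of a cube. Configurations over the vertices of a cube are standard in mixed-integer Helly theory [see Averkov and Weismantel (2012)]. The tilts will conceal the common thickness of the slabs.

*Proof.* Put $\ell=d+1-p$. For each $u\in\{0,1\}^\ell$, let $f_u$ be an affine function on $\mathbb R^{p-2}$. Take all their coefficients independent and normal, with mean zero and variance $\sigma^2$. For positive integers $w$ and $\tau$, define

$$A_\tau=\{(u,y,z)\in\{0,1\}^\ell\times\{1,\dots,w\}^{p-2}\times\mathbb Z:\ f_u(y)\le z<f_u(y)+\tau\}.$$

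An integer point of its hull lies over a vertex $u$ of the cube. It is therefore a convex combination of points over that same vertex, and so belongs to $A_\tau$. Thus $A_\tau$ is lattice-convex, with exactly $N_\tau=2^\ell w^{p-2}\tau$ points.

A uniform sample from $A_\tau$ has the form

$$X_i=(U_i,Y_i,\lceil f_{U_i}(Y_i)+W_i\rceil),$$

where the $U_i,Y_i,W_i$ are uniform, independent of one another and of the $f_u$, and $0\le W_i<\tau$. Let $Q_\tau$ be its law, averaged over the $f_u$.

Since $p^2\ge d+1$,

$$\frac{\ell(p-1)}p=d+2-p-\frac{d+1}p\ge d-2\sqrt d.$$

Some $u$ therefore occurs $p$ times or more with probability at most $\binom np2^{-\ell(p-1)}\le1/p!$. Also, a hyperplane contains at most a fraction $1/w$ of the grid. Outside an event of probability $1/p!+n/w$, the $Y_i$ belonging to each $u$ are thus affinely independent.

Fix values of $(U_i,Y_i,W_i)_{i\le n}$ with this property. There are affine functions $g_u$ with $g_{U_i}(Y_i)=W_i$ for all $i$. Adding the $W_i$ amounts to replacing $f_u$ by $f_u+g_u$. This fixed shift changes the law of the coefficients by $o(1)$ in total variation as $\sigma\to\infty$. There are finitely many values to fix, so

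$$d_{TV}(Q_\tau,Q_1)\le1/p!+n/w+o(1).$$

Choose $J$ values of $\tau$ for which the intervals $[N_\tau/L,LN_\tau]$ are disjoint. Under $Q_1$, one of them contains $N^*$ with probability at most $1/J$. For that $\tau$ and some realization of the $f_u$, the success probability is at most $1/J+1/p!+n/w+o(1)$. Let $\sigma\to\infty$, and then $w,J\to\infty$. □

**4. Extending the deletion construction to linear relations.** We now show that the $\sqrt d$ in Theorem 3.2 cannot be replaced by a term of smaller order.

**Theorem 4.1.** *There are absolute constants $\gamma>0$ and $d_0$ such that, for $d\ge d_0$ and $n\ge2^{d-\gamma\sqrt d}$, an estimator $\tilde N$ satisfies*

$$\Pr\{|\log(\tilde N/N)|\le2^{14d}\}\ge0.9$$

*for every lattice-convex $A\subset\mathbb Z^d$.*

Throughout this section,

$$K=2^{\gamma\sqrt d},\qquad n=\lceil2^d/K\rceil,\qquad m=N/2^d,\qquad M=2^{11d}.$$

Any further observations are discarded. We write $a\lesssim b$, or $b\gtrsim a$, for $a\le K^{O(1)}b$. Implied constants are absolute and do not depend on $\gamma$. We take $d$ large in terms of $\gamma$, so that $K$ exceeds any fixed polynomial in $d$, while any fixed power of $K$ is below $2^{d/4}$.

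A *rule* specifies an index $j$ and forms a set $S$ from the sample with $X_j$ deleted. We allow $S=V_{n-1,j}\cap\mathbb Z^d$, and also

$$S=\{x\in\mathbb Z^d:\ qx-Z_0\in[-1,1]Z_1+\dots+[-1,1]Z_{n-1}\}.\tag{4.1}$$

Here $q\ne0$ is an integer and each $Z_i$ is an integer combination of the $X_l$, $l\ne j$. The rule fixes $q$ and all these coefficients, each at most $6^M$ in absolute value. Define $\tilde N$ to be the smallest $|S|$ among the rules for which $X_j\in S$, or $\infty$ if there is none.

We use three results of additive combinatorics. For finite subsets of a real vector space, let $\mathcal E(F,F')$ count the solutions of $a+a'=b+b'$ with $a,b\in F$ and $a',b'\in F'$. The *energy* of $F$ is $\mathcal E(F)=\mathcal E(F,F)$. Let $\sigma\ge2$.

(i) *Freiman's lemma.* If $F$ has affine dimension $r$, then $|F+F|\ge(r+1)|F|-\binom{r+1}2\ge(r+1)|F|/2$.

(ii) *Balog–Szemerédi–Gowers theorem.* If $\mathcal E(F)\ge|F|^3/\sigma$, some $F'\subset F$ has $|F'|\ge\sigma^{-O(1)}|F|$ and $|F'+F'|\le\sigma^{O(1)}|F'|$.

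(iii) *Weak polynomial Freiman–Ruzsa theorem.* If $|F+F|\le\sigma|F|$, some $F'\subset F$ has $|F'|\ge\sigma^{-O(1)}|F|$ and affine dimension $O(\log\sigma)$.

For (i) and (ii), see Tao and Vu (2006). Result (iii) is due to Gowers, Green, Manners and Tao (2025). They state it in $\mathbb Z^D$ for arbitrary $D$, which suffices because $F$ generates a free abelian group.

The proof of Theorem 4.1 rests on four lemmas. Let $\operatorname{dep}(x)$ be the minimum of $|A\cap H|$ over closed half-spaces $H$ containing $x$. Call $x\in A$ *deep* if $\operatorname{dep}(x)\ge K^2m$. The first lemma is a variant of a bound of Hayakawa, Lyons and Oberhauser (2023).

**Lemma 2.** *For $x\in A$ and $s\ge1$, $\Pr\{x\notin V_s\}\le(d+1)N/((s+1)\operatorname{dep}(x))$.*

*Proof.* Suppose $x\notin V_s$, and let $y$ be the point of $V_s$ nearest to $x$. A new observation $z$ with $\langle z-x,y-x\rangle\le0$ strictly reduces the distance from $x$ to the hull. Such an observation has probability at least $\operatorname{dep}(x)/N$.

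By Carathéodory's theorem, at most $d+1$ of the $s+1$ observations increase this distance when deleted. By exchangeability, the last one does so with probability at most $(d+1)/(s+1)$. □

**Lemma 3.** *Suppose there are fewer than $K^2m$ deep points. Then $A$ contains at least $2^d/(2K^2)$ disjoint sets $T$, each satisfying*

$$|T|\le K^2m,\qquad\#\{(t,x)\in T^2:2t-x\in A\}\gtrsim m^2.\tag{4.2}$$

*Proof.* A closed half-space containing $c$ contains at least half of $E\cap(2c-E)$, for any finite $E$. In particular, $r_A(c)\le2K^2m$ when $c$ is not deep.

Let $E\subset A$ have $|E|\gtrsim N$. The deep points are too few to serve as $B$ in Lemma 1. So the sum of $r_E$ over the other points of $A$ exceeds $|E|^2/2^{d+2}\gtrsim mN$. This sum has at most $N$ terms, each $\lesssim m$. Hence $\gtrsim N$ points that are not deep have $r_E(c)\gtrsim m$.

Now let $A'\subset A$ be lattice-convex with $|A'|\ge N/2$. Taking $E=A'$ gives $A_1\subset A'$ with $|A_1|\gtrsim N$ and $r_{A'}\gtrsim m$ on $A_1$. Taking $E=A_1$ gives a point $c$, not deep, with $r_{A_1}(c)\gtrsim m$.

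Choose a closed half-space $H\ni c$ with $|A\cap H|<K^2m$. It contains $\gtrsim m$ points $t\in A_1$. For each of them it contains $\gtrsim m$ points $x\in A'$ with $2t-x\in A'$. Thus $T=A'\cap H$ satisfies (4.2). Since $A'\setminus H$ is lattice-convex, we can start with $A'=A$ and repeat until more than half of $A$ has been removed. □

Fix $T$ satisfying (4.2), and for $x\in T$ put $\Gamma(x)=\{t\in T:2t-x\in A\}$. Taking midpoints shows that

$$\Gamma(x)+\Gamma(x)-x\subset A.\tag{4.3}$$

By Cauchy–Schwarz, $\sum_{x,x'}|\Gamma(x)\cap\Gamma(x')|\gtrsim m^3$. We can therefore choose $T_1=\Gamma(x_0)$ and $T_0\subset T$ so that

$$|T_0|\ge\delta m,\qquad|\Gamma(x)\cap T_1|\ge\delta m\quad(x\in T_0),\tag{4.4}$$

where $1\ge\delta\gtrsim1$. Put $T^*=T_0\cup T_1$ and $\Omega=T^*+T^*-T^*$.

**Lemma 4.** *There is an injective map $\varphi$ from $\Omega$ to the nonzero vectors of a real space $\mathbb R^d\times\mathcal W$, with $\dim\mathcal W\le M$, such that:*

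(a) *$\varphi(t_1+t_2-t_3)=\varphi(t_1)+\varphi(t_2)-\varphi(t_3)$ for $t_1,t_2,t_3\in T^*$;*

(b) *the $\mathcal W$-component of $\varphi$ takes at most $M^3$ values;*

(c) *if the family $(\varphi(X_l):X_l\in\Omega)$ is linearly dependent, then $\tilde N\le N\exp(2^{14d})$.*

*Proof.* We first cover $T^*$ by translates of one convex set. Since $\sum_{z\in A}r_{T_1}(z)\ge|T_1|^2/2^d$, there is $z\in A$ for which $G_0=T_1\cap(2z-T_1)$ has at least $2^{-4d}N$ points. The set

$$G=(\operatorname{conv}A-z)\cap(z-\operatorname{conv}A)$$

is symmetric and convex, contains $G_0-z$, and has at most $N$ integer points. The usual volume argument, in the span of $G$, covers $\lambda G$ by at most $(4\lambda+1)^d$ translates of $G/2$. Differences within one translate lie in $G$, so

$$|\lambda G\cap\mathbb Z^d|\le(4\lambda+1)^dN.\tag{4.5}$$

By (4.3), $|T_1+T_1|\le N$. A maximal disjoint family of sets $t+G_0$, $t\in T_1$, thus has at most $2^{4d}$ members. Hence $T_1$ is covered by $2^{4d}$ translates of $2G$.

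Similarly, a maximal disjoint family of sets $\{2t-x:t\in\Gamma(x)\cap T_1\}$, $x\in T_0$, has at most $2^{2d}$ members, since all these sets lie in $A$. When two such sets meet, $x-x'=2(t-t')$ with $t,t'\in T_1$. Hence $T_0$ is covered by $2^{10d}$ translates of $8G$.

We may therefore partition $T^*$ into $M$ cells, some possibly empty, with cell $i$ contained in $y_i+8G$. Let $e(t)\in\mathbb R^M$ be the unit coordinate vector of the cell of $t$. Let $\mathcal R$ be the span of the vectors

$$e(t_1)+e(t_2)-e(t_3)-e(t_4)-e(t_5)+e(t_6),\tag{4.6}$$

taken over all solutions of $t_1+t_2-t_3=t_4+t_5-t_6$ in $T^*$. Put $\mathcal W=\mathbb R^M/\mathcal R$ and

$$\varphi(t_1+t_2-t_3)=\big(t_1+t_2-t_3,\ e(t_1)+e(t_2)-e(t_3)+\mathcal R\big).$$

This map is well defined and injective, and it satisfies (a) and (b). Its values are nonzero because the vectors of $\mathcal R$ have coordinate sum zero.

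To prove (c), write each $X_l\in\Omega$ as $t_1+t_2-t_3$ and put $f_l=e(t_1)+e(t_2)-e(t_3)$. Let $\pi:\mathbb R^M\to\mathbb R^d$ be the linear map sending the $i$th coordinate vector to $y_i$. Then $X_l-\pi f_l\in24G$, and $\pi g\in48G$ for every vector $g$ in (4.6).

Choose a basis $(g_a)$ of $\mathcal R$ from (4.6). Extend it by vectors $f_i$, $i\in I$, to a basis of the span of $\mathcal R$ and all the $f_l$. All these vectors are integral and have length at most 6. By Cramer's rule and Hadamard's inequality, each remaining $f_l$ satisfies

$$qf_l=\sum_{i\in I}b_{li}f_i+\sum_ac_{la}g_a,$$

with $q\ne0$ and all coefficients integers of absolute value at most $6^M$. It follows that

$$\Delta_l:=qX_l-\sum_{i\in I}b_{li}X_i\in\lambda G,\qquad\lambda=48(M+1)6^M.$$

Moreover, $(\Delta_l,0)=q\varphi(X_l)-\sum_ib_{li}\varphi(X_i)$, and the $\mathcal W$-components of the $\varphi(X_i)$, $i\in I$, are linearly independent. A dependence among the $\varphi(X_l)$ therefore yields a dependence among the $\Delta_l$, $l\notin I$.

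Let $j$ index a coefficient of largest absolute value in this dependence. Then

$$\Delta_j\in\sum_{l\ne j}[-1,1]\Delta_l\subset n\lambda G.$$

None of the other $\Delta_l$ involves $X_j$. So $X_j$ belongs to a set (4.1), whose size is at most $(4n\lambda+1)^dN$ by (4.5). This proves (c). □

For $S\subset\Omega$, let $\operatorname{rk}S$ be the dimension of the linear span of $\varphi(S)$.

**Lemma 5.** *Suppose that $m\ge2^{d/2}$ and*

$$|S|\le K^2m\operatorname{rk}S\qquad\text{for all }S\subset A\cap\Omega.\tag{4.7}$$

*Then some $F\subset T^*$ has $|F|\gtrsim m$ and $\operatorname{rk}F=O(\log K)$.*

*Proof.* Since $|T^*|\lesssim m$, results (ii) and (iii) reduce the task to finding a subset of $\varphi(T^*)$ with energy $\gtrsim m^3$.

*Step 1: making the ranks comparable.* Put $\eta=\delta^2/(4K^4)$ and $s=\lceil\eta m\rceil\le2\eta m$. Repeatedly remove from $T_1$ a block of $s$ points of least possible rank, until fewer than $s$ points remain. There are at most $K^2/\eta$ blocks. Group them by the dyadic interval $[\rho,2\rho)$ containing their rank. There are at most $11d+2\le K/2$ groups.

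By (4.4), the union $Y$ of one group satisfies

$$\sum_{x\in T_0}|\Gamma(x)\cap Y|\ge\delta m|T_0|/K.$$

We have $\operatorname{rk}Y\le\kappa\rho$, where $\kappa=2K^2/\eta$. Any $s$ points of $Y$ have rank at least $\rho$, because they were available when the first block of the group was chosen.

By Cauchy–Schwarz there is $x_1\in T_0$ such that the sets $Y_x=\Gamma(x)\cap\Gamma(x_1)\cap Y$ satisfy $\sum_{x\in T_0}|Y_x|\ge4\eta m|T_0|$. Thus $D=\{x\in T_0:|Y_x|\ge s\}$ has $|D|\gtrsim m$. For $x\in D$, put

$$S_x=Y_x+Y_x-x,\qquad S_x'=Y_x+Y_x-x_1.$$

These sets lie in $A\cap\Omega$ by (4.3). Lemma 4(a) and Freiman's lemma give

$$|S_x|=|\varphi(Y_x)+\varphi(Y_x)|\ge\rho\eta m/2.\tag{4.8}$$

Let $k$ be the least integer greater than $2K^2(\kappa+1)/\eta$. If $\rho<k$, then (4.7) gives $|S_x|\lesssim m$. In that case $\mathcal E(\varphi(Y_x))\ge|Y_x|^4/|S_x|\gtrsim m^3$, as required. Assume from now on that $\rho\ge k$.

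*Step 2: a set that overlaps many of its translates.* Suppose $\varphi(D)$ met $k$ cosets of the span of $\varphi(Y)$. Representatives of these cosets would give $k$ disjoint sets $S_x$. Their union would have at least $k\rho\eta m/2$ points and rank at most $\kappa\rho+k\le(\kappa+1)\rho$, contrary to (4.7).

So $\varphi(D)$ meets fewer than $k$ cosets, and the span of

$$U=\bigcup_{x\in D}\varphi(S_x\cup S'_x)$$

has dimension at most $(\kappa+1)\rho$. By (4.7), $|U|\lesssim\rho m$. Put $D'=\varphi(D)-\varphi(x_1)$. Translation by $\varphi(x)-\varphi(x_1)$ carries $\varphi(S_x)$ to $\varphi(S'_x)$, so (4.8) gives $\theta\gtrsim1$ with

$$|U\cap(U+v)|\ge\theta|U|\qquad(v\in D').\tag{4.9}$$

*Step 3: the translations span few dimensions.* We use an entropy argument familiar from locally decodable codes [Goldreich, Karloff, Schulman and Trevisan (2006)]. Let $\xi$ be the $\mathcal W$-component of a uniform point of $U$, and let $\mu$ be its law. By (4.9), the $\mathcal W$-component $\bar v$ of any $v\in D'$ satisfies

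$$\sum_y\min\{\mu(y),\mu(y+\bar v)\}\ge\theta.$$

Take $a$ linearly independent such components and extend them to a basis of $\mathcal W$. Every finitely supported law $p$ on $\mathbb R$ has entropy

$$H(p)\ge1-\max_yp(y)\ge\sum_y\min\{p(y),p(y+1)\}.$$

Each of the first $a$ coordinates of $\xi$ therefore has conditional entropy at least $\theta$, given all the others. The chain rule and Lemma 4(b) give $a\theta\le H(\xi)\le3\log M$. Hence the span of $D'$ has dimension at most $d+3\theta^{-1}\log M\lesssim1$.

*Step 4: energy.* Partition $U$ by the cosets of this span. By (4.7), each part has size $\lesssim m$. By (4.9), some nonempty part $U'$ admits at least $\theta|D'||U'|$ pairs $(u,v)\in U'\times D'$ with $u+v\in U'$. Two applications of Cauchy–Schwarz yield

$$(\theta^2|D'|^2|U'|)^2\le\mathcal E(U',D')^2\le\mathcal E(U')\mathcal E(D')\le|U'|^3\mathcal E(D').$$

Thus $\mathcal E(\varphi(D))=\mathcal E(D')\ge\theta^4|D|^4/|U'|\gtrsim m^3$. □

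*Proof of Theorem 4.1.* Put $L=\exp(2^{14d})$. For each rule, $X_j$ is independent of $S$, so $\Pr\{X_j\in S,\ |S|<N/L\}\le1/L$. There are at most $2n(2\cdot6^M+1)^{n^2+1}=\exp(O(2^{13d}))$ rules. Hence $\Pr\{\tilde N<N/L\}\to0$ as $d\to\infty$.

It remains to show that $\Pr\{\tilde N\le LN\}\to1$, uniformly in $A$. Note that $R_n\ge1$ implies $\tilde N\le N$. We consider four cases in order.

*Case 1: $m<2^{d/2}$.* Then $n^2/N\to\infty$, so an observation is repeated with probability tending to one. This gives $R_n\ge1$.

*Case 2: there are at least $K^2m$ deep points.* The last $\lceil n/2\rceil$ observations include a deep point with probability at least $1-e^{-K/2}$. By Lemma 2, the first $\lfloor n/2\rfloor$ observations cover that point with probability at least $1-2(d+1)/K$. Again $R_n\ge1$.

In the remaining cases, fix the sets $T$ of Lemma 3 and their maps $\varphi$. They depend only on $A$.

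*Case 3: (4.7) fails for some $T$ and $S$.* The number of observations in $S$ is binomial with mean at least $K\operatorname{rk}S$. By Chebyshev's inequality, it exceeds $\operatorname{rk}S$ with probability at least $1-4/K$. Lemma 4(c) then applies.

*Case 4: (4.7) holds for every $T$.* Lemma 5 supplies at least $2^d/(2K^2)$ disjoint sets $F$, each of size $\gtrsim m$ and rank $O(\log K)$. By Lemma 4(c), it suffices that one of them receives more than $\operatorname{rk}F$ observations.

Consider a sample whose size is Poisson with mean $n/2$. The counts in the sets $F$ are independent Poisson variables with means at least $K^{-O(1)}$. Each exceeds $\operatorname{rk}F$ with probability at least

$$2^{-O((\log K)^2)}=2^{-O(\gamma^2d)}\ge2^{-d/2},$$

once $\gamma$ is a sufficiently small absolute constant. The probability that none does so is at most $\exp\{-2^{d/2}/(2K^2)\}$, which tends to zero. The Poisson sample size exceeds $n$ with probability tending to zero, so the conclusion holds for the original sample. □

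**Remark 2.** Theorems 3.1, 3.2 and 4.1 give (1.2). The second-order term is determined only for estimation within a bounded factor. We do not know whether small relative error is possible with $2^{d-\gamma\sqrt d}$ observations, by (1.1) or by any other estimator.
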